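# How Many Redescending Estimating Functions Make Empirical Likelihood Globally Consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Chen (2023) propose to make the global maximum of the empirical likelihood consistent by adding unbiased estimating functions. We determine how many are needed in a one-dimensional location model when all the functions redescend. The density $f$ is symmetric, unimodal and regularly varying. The original function $s$ is odd, positive on $(0,\infty)$ and regularly varying. All functions are Lipschitz, the added ones decay at least as fast as $s$, and no nontrivial linear combination vanishes on an interval. In this class, $m$ functions can achieve strong consistency if and only if $\int^\infty (f/s)^m<\infty$. They can achieve weak consistency if and only if $t\{f(t)/s(t)\}^m\to0$. One explicit family attains both bounds. Thus exactly $\lfloor 1/\nu\rfloor$ such functions must be added to the Student $t_\nu$ score, and no finite number suffices when $s$ decays as fast as $f$. These models satisfy the conditions of the consistency theorem of Liang and Chen as stated, so that theorem needs a further tail condition. For the Cauchy score combined with the Bartlett identity, we derive the limiting probability that the global maximum is spurious. It is about 0.33.

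## 1. Introduction

Let $x_1,\ldots,x_n$ be independent observations with density $f(x-\theta^*)$. Let $\psi:\mathbb R\to\mathbb R^m$ be an unbiased estimating function, meaning that $\int\psi f=0$. Empirical likelihood (EL; Owen, 2001; Qin and Lawless, 1994) judges a parameter value by the profile likelihood ratio function
$$
W_n(\theta)=\inf\Big\{-\sum_{i=1}^n\log(np_i):\ p_i>0,\ \sum_{i=1}^n p_i=1,\ \sum_{i=1}^n p_i\psi(x_i-\theta)=0\Big\}.
$$
Any global minimizer of $W_n$ is a maximum EL estimator (MELE).

Qin and Lawless (1994) show that some local minimizer is consistent. Newey and Smith (2004) prove consistency of the global minimizer on a compact parameter space. Liang and Chen (2023) take up unbounded parameter spaces, building on Huber (1967). Their Theorem 2.5 asserts strong consistency under five conditions, C1–C5. When these fail, their *global consistency remedy* enlarges the set of estimating functions. Their *global maximum test* then screens a local minimizer by comparing $2W_n$ with a chi-square quantile.

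Their running example is the Cauchy score $s(t)=t/(1+t^2)$. This function redescends, that is, it tends to zero at infinity. Near an extreme observation, the rest of the sample contributes so little that the one observation can balance it. The resulting extraneous roots persist as $n\to\infty$ (Reeds, 1985), and each of them is a MELE.

Adding a bounded, odd, strictly increasing function removes these roots, but it gives remote outliers an influence that does not fade. We ask what the remedy can achieve when the added functions redescend as fast as $s$. The Bartlett identities of the Cauchy and Student models are of this kind.

For symmetric unimodal densities with regularly varying tails, and nondegenerate functions as defined in Section 2, we give an exact answer (Theorem 3.4). A total of $m$ functions can give strong consistency if and only if
$$
\int_1^\infty\{f(t)/s(t)\}^m\,dt<\infty. \tag{1}
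$$
They can give weak consistency if and only if
$$
\Lambda_m(t):=t\{f(t)/s(t)\}^m\to0\qquad(t\to\infty). \tag{2}
$$
For $m=1$, condition (1) is a domination condition of Huber's type. With $m$ equations, the requirement $f/s\in L^1$ can therefore be relaxed to $f/s\in L^m$, and no further. In particular, the number of equations needed is not bounded in terms of the number of parameters.

The mechanism is as follows. With well-chosen functions, a linear combination of the $m$ equations deletes the $m-1$ observations nearest to any remote $\theta$. For every nondegenerate choice, however, a cluster of $m$ outliers can satisfy all $m$ equations at bounded cost.

The closest earlier work on this phenomenon is Reeds (1985). He proves that the number of extraneous local maxima of the parametric Cauchy likelihood is asymptotically Poisson with mean $1/\pi$. His setting is the boundary case of (2) for one equation. The distance up to which clusters of $k$ outliers occur is known from geometric extreme value theory (Adler, Bobrowski and Weinberger, 2014; Owada and Adler, 2017), and our counting arguments use the same scale. We know of no earlier result that relates the number of estimating equations to this scale.

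## 2. Global consistency with redescending functions

Take $\theta^*=0$ and parameter space $\mathbb R$, and let $X$ have density $f$. We work under the following conditions.

- **(A1)** The density $f$ is even, nonincreasing on $(0,\infty)$, and regularly varying at infinity with index $-(1+\nu)$, where $\nu>0$.
- **(A2)** The function $s$ is odd, Lipschitz, positive on $(0,\infty)$, and regularly varying at infinity with index $-\gamma$, where $\gamma>0$.

An *expansion of $s$ of size $m$* is a Lipschitz map $\psi:\mathbb R\to\mathbb R^m$ with linearly independent components such that
$$
\psi_1=s,\qquad \mathbb E\psi(X)=0,\qquad \|\psi(t)\|=O(s(|t|))\ \text{ as }|t|\to\infty .
$$
It may be chosen with full knowledge of $f$. It is *nondegenerate* if no nontrivial linear combination of its components vanishes on an interval. Every real-analytic expansion is nondegenerate. So is the *canonical expansion*
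$$
\psi_j(t)=\frac{s(t)}{(1+t^2)^{j-1}},\qquad j=1,\ldots,m, \tag{3}
$$
which is unbiased under every symmetric density.

Put $\phi(w)=w-1-\log w$. We use the representation
$$
W_n(\theta)=\min\Big\{\sum_{i=1}^n\phi(w_i):\ w_i>0,\ \sum_{i=1}^n w_i\psi(x_i-\theta)=0\Big\}, \tag{4}
$$
with $\min\emptyset=\infty$. It holds because optimizing over a common factor of the weights forces $\sum w_i=n$, after which $w_i=np_i$.

The function $W_n$ is lower semicontinuous and infinite outside the range of the data. Its set of global minimizers $\hat\Theta_n$ is therefore nonempty. The MELE is *weakly* or *strongly consistent* if $\sup\{|\theta|:\theta\in\hat\Theta_n\}\to0$ in probability or almost surely, respectively.

Write
$$
S_n(\theta)=\sum_{i=1}^n\psi(x_i-\theta),\qquad \mu(\theta)=\mathbb E\psi(X-\theta),
$$
$$
\bar s(t)=\sup_{u\ge|t|}s(u),\qquad T(y)=\sup\{t:s(t)\ge1/y\}.
$$
The letters $c$ and $C$ denote positive nonrandom constants that may change from line to line.

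We use standard facts on regular variation: the uniform convergence theorem, Potter's bounds and Karamata's theorem (Bingham, Goldie and Teugels, 1987, Section 1.5). In particular, $\bar s(t)\sim s(t)$ as $t\to\infty$, and $\|\psi\|\le C\bar s$. The function $T$ is regularly varying with index $1/\gamma$, and $s(T(y))=1/y$ for large $y$. Splitting the integral at the points $T(2^j)$ gives
$$
\int_1^\infty(f/s)^m<\infty\iff\sum_j\Lambda_m(T(2^j))<\infty . \tag{5}
$$
Each of (1) and (2) forces $\gamma<1+\nu$.

Three lemmas prepare the consistency theorem. The first collects facts about arbitrary expansions.

**Lemma 2.1.** *Suppose A1 and A2 hold, and let $\psi$ be an expansion of $s$.*

*(a) We have $\mu_1(\theta)\neq0$ for $\theta\ne0$, $\mu_1'(0)<0$, and $\liminf_{|\theta|\to\infty}|\mu_1(\theta)/s(\theta)|\ge1$.*

*(b) For all $\theta$, $W_n(\theta)\ge c\|S_n(\theta)\|^2/n$. Almost surely, $W_n(0)\le C\|S_n(0)\|^2/n$ for all large $n$.*

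*(c) For $0<\epsilon<K$, almost surely $\liminf_n n^{-1}\inf_{\epsilon\le|\theta|\le K}W_n(\theta)>0$. Moreover, $n^{-1/2}\inf_{|\theta|\le K}\|S_n(\theta)\|$ converges in distribution to a variable $\xi$ that does not depend on $K$. If $m\ge2$, then $\xi$ is almost surely positive and has unbounded support.*

*(d) If $\gamma<1+\nu$, there is an $\eta>0$ such that, as $\theta\to\infty$,*
$$
\rho(\theta):=\mathbb E\big[\bar s(X-\theta)\,1\{|X|>\theta/2\}\big]/s(\theta)=O(\theta^{-\eta}).
$$

*Proof.* (a) By A1, $f(x)=\int1\{|x|<r\}H(dr)$ almost everywhere, for a measure $H$ with $\int2r\,H(dr)=1$. Since $s$ is odd, so is $\mu_1$, and for $\theta>0$,
$$
-\mu_1(\theta)=\int H(dr)\int_{|\theta-r|}^{\theta+r}s(t)\,dt>0 .
$$
The function $\mu$ is differentiable because $\psi$ is Lipschitz and $X$ has a density. Fatou's lemma as $\theta\downarrow0$ gives $-\mu_1'(0)\ge\int2s(r)H(dr)>0$. Fatou's lemma as $\theta\to\infty$ gives the last claim.

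(b) For feasible $p_i$ we have $S_n(\theta)/n=\sum(n^{-1}-p_i)\psi(x_i-\theta)$. Since $\psi$ is bounded, Pinsker's inequality gives the first bound.

For the second, let $\Sigma_n=\sum\psi(x_i)\psi(x_i)^\top$. Then $\Sigma_n/n$ has a positive definite limit. The weights $w_i=1-S_n(0)^\top\Sigma_n^{-1}\psi(x_i)$ satisfy the equation in (4) at $\theta=0$, and almost surely they tend to one uniformly in $i$. Now use $\phi(w)\le(w-1)^2$ for $w\ge1/2$.

(c) The functions $\psi(\cdot-\theta)$, $|\theta|\le K$, form a Glivenko–Cantelli and Donsker class (van der Vaart, 1998, Example 19.7). The first claim follows from (a) and (b).

By (a), $\|\mu(\theta)\|/|\theta|$ is bounded away from zero on $[-K,K]$. Hence the minimizers of $\|S_n\|$ on this interval are $O_p(n^{-1/2})$. Uniformly for bounded $u$,
$$
n^{-1/2}S_n(u/\sqrt n)=n^{-1/2}S_n(0)+u\mu'(0)+o_p(1).
$$
So $\xi$ is the distance from a nonsingular centred normal vector to the line spanned by $\mu'(0)$.

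(d) Split the expectation according to whether $|X-\theta|\le\theta/2$. This gives
$$
\rho(\theta)\le C\,\frac{f(\theta)}{s(\theta)}\int_0^\theta\bar s+C\,\mathbb P(|X|>\theta/2).
$$
Any positive $\eta<\min(\nu,1+\nu-\gamma)$ will do. ∎

The next lemma carries the main idea. Let $d_n(\theta)$ be the distance from $\theta$ to its $m$th nearest observation.

**Lemma 2.2.** *Suppose A1 and A2 hold with $\gamma<1+\nu$, and let $\psi$ be given by (3). There is a constant $C_0$ such that, for every $\epsilon>0$, the following holds almost surely for all large $n$. Whenever $\theta\ge\epsilon$, $1\le L\le\sqrt n$ and $W_n(\theta)\le L$,*
$$
d_n(\theta)\le\theta/4\qquad\text{and}\qquad n\,s(\theta)\le C_0L\,\bar s(d_n(\theta)).
$$

Say that $m$ points form a *$y$-cluster* if they lie within distance $d$ of some $\theta\ge1$, where $d\le\theta/4$ and $y\,s(\theta)\le\bar s(d)$. By Lemma 2.2, a spurious value $W_n(\theta)\le L$ requires an $n/(C_0L)$-cluster. The third lemma bounds the chance of one.

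**Lemma 2.3.** *Under A1 and A2, for all large $y$, the probability that $x_1,\ldots,x_m$ form a $y$-cluster is at most $Cy^{-m}\Lambda_m(T(y))$.*

Lemmas 2.2 and 2.3 are proved in the Appendix.

**Theorem 2.4.** *Suppose A1 and A2 hold, and let $\psi$ be the canonical expansion of size $m$.*

*(a) Under (2), $\inf_{|\theta|\ge\epsilon}W_n(\theta)\to\infty$ in probability for each $\epsilon>0$, and the MELE is weakly consistent.*

*(b) Under (1), the MELE is strongly consistent.*

*Proof.* By symmetry it suffices to consider $\theta\ge\epsilon$.

(a) Fix $L\ge1$. Lemmas 2.2 and 2.3 and a union bound over $m$-tuples give
$$
\mathbb P\Big\{\inf_{\theta\ge\epsilon}W_n(\theta)\le L\Big\}\le CL^m\Lambda_m\big(T(n/(C_0L))\big)+o(1)\to0 .
$$
Since $W_n(0)=O_p(1)$ by Lemma 2.1(b), consistency follows.

(b) Let $N=2^j$ and $A_j=N^{-1/2}\max_{n\le N}\|S_n(0)\|$. Hoeffding's maximal inequality gives
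$$
\mathbb P(A_j\ge a-1)\le Ce^{-ca^2},\qquad a\ge1 .
$$
Because $\psi$ is bounded, a bound of the same form holds conditionally on any $m$ of the observations. By the Borel–Cantelli lemma and Lemma 2.1(b), almost surely for all large $j$ we have $A_j<j$, and $W_n(0)\le CA_j^2$ for $N/2<n\le N$.

Suppose $W_n(\theta)\le W_n(0)$ for such an $n$ and some $\theta\ge\epsilon$. Put $a=\lfloor A_j\rfloor+1$. By Lemma 2.2, some $m$ of the first $N$ observations form an $N/(Ca^2)$-cluster, while $A_j\ge a-1$. The probability that these two events occur together for some $a\le j$ is at most
$$
C\sum_{a=1}^je^{-ca^2}a^{2m}\Lambda_m\big(T(N/(Ca^2))\big)\le C\Lambda_m(T(2^j)).
$$
The last step applies Potter's bounds to $\Lambda_m\circ T$. By (5) these probabilities are summable. Hence, almost surely, no $\theta\ge\epsilon$ belongs to $\hat\Theta_n$ for large $n$. ∎

For $m\ge2$, part (a) also shows that the global maximum test rejects all local maxima with $|\theta|\ge\epsilon$, with probability tending to one.

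## 3. Limits of the remedy

We now show that no nondegenerate expansion does better than (3). The first step is geometric: a few suitably placed observations can balance any nonzero contribution $b$ from the rest of the sample.

**Lemma 3.1.** *Let $\psi$ be an expansion of size $m$. Put $k=m$ if $\psi$ is nondegenerate, and $k=2m$ otherwise. Let $\mathcal K\subset\mathbb R^m\setminus\{0\}$ be compact. There are $\delta>0$, $L_0<\infty$ and a measurable map $b\mapsto(t_1(b),\ldots,t_k(b))$ on $\mathcal K$, taking finitely many values, with the following property. If $b\in\mathcal K$ and $|t_j-t_j(b)|\le\delta$ for all $j$, then there are $w_j>0$ with*
$$
b+\sum_{j=1}^kw_j\psi(t_j)=0,\qquad\sum_{j=1}^k\phi(w_j)\le L_0 .
$$

*Proof.* It suffices to find, for each $b\ne0$, one solution with positive weights in which the vectors $\psi(t_j)$ span $\mathbb R^m$. Such a solution persists, with nearby weights, under small changes of $b$ and the $t_j$. A finite cover of $\mathcal K$ then finishes the proof.

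For $\lambda\ne0$, the function $\lambda^\top\psi$ is continuous, is not identically zero, and has mean zero under a positive density. So it takes both signs, and $0$ is interior to the convex hull of $\psi(\mathbb R)$. By Steinitz's theorem, $0$ is interior to the convex hull of $2m$ points $\psi(u_1),\ldots,\psi(u_{2m})$, with repetitions allowed. These points span $\mathbb R^m$, and every vector, including zero, is a combination of them with strictly positive coefficients. This settles the case $k=2m$.

If $\psi$ is nondegenerate, the preimage of each proper subspace is nowhere dense. Perturb $u_1,\ldots,u_{2m}$ one at a time so that any $m$ of the vectors $b,\psi(u_1),\ldots,\psi(u_{2m})$ are linearly independent. Small perturbations keep $0$ in the interior of the convex hull. By Carathéodory's theorem for cones, $-b$ is a nonnegative combination of $m$ of the $\psi(u_j)$. By the independence just arranged, these span $\mathbb R^m$ and no coefficient is zero. ∎

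For $m\ge2$, let $R_n=\inf\{|\theta|:\theta\in\hat\Theta_n\}$. A large $R_n$ then means that *every* MELE is far from the truth. For $m=1$ all roots of $S_n$ are tied, and we let $R_n$ be the supremum instead.

**Theorem 3.2.** *Suppose A1 and A2 hold with $\gamma<1+\nu$. Let $\psi$ be any expansion of $s$, and let $k$ be as in Lemma 3.1.*

*(a) If $\Lambda_k(t)\not\to0$, then $\limsup_n\mathbb P(R_n\ge K_n)>0$ for some $K_n\to\infty$.*

*(b) If $\int_1^\infty(f/s)^k=\infty$, then $\limsup_nR_n=\infty$ almost surely.*

*Proof.* Assume first that $m\ge2$. Let $T=T(n)$, so that $ns(T)=1$ and $nf(T)\to0$. For an ordered $k$-tuple $J$ of distinct indices in $(n/2,n]$, put
$$
B_J(\theta)=\sum_{i\le n,\ i\notin J}\psi(x_i-\theta).
$$

*Step 1: the rest of the sample.* Let $\theta\in[T,2T]$. Each observation with $|x_i|\le\theta/2$ contributes to $B_J(\theta)$ a vector with norm at most $C/n$ and first coordinate at most $-c/n$. With probability tending to one there are at least $n/2$ such terms. The remaining terms have expected total norm at most $Cns(\theta)\rho(\theta)$, which tends to zero by Lemma 2.1(d). Hence there is a compact $\mathcal K\subset\mathbb R^m\setminus\{0\}$ with
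$$
\inf_{\theta\in[T,2T]}\mathbb P\{B_J(\theta)\in\mathcal K\}\to1. \tag{6}
$$
Apply Lemma 3.1 to this $\mathcal K$.

Since $B_J-S_n$ is uniformly bounded, Lemma 2.1(b) provides a constant $a$ such that, for any $K_n$, the event
$$
\inf_{|u|\le K_n}\|B_J(u)\|>a\sqrt n \tag{7}
$$
implies $\inf_{|u|\le K_n}W_n(u)>L_0$. By Lemma 2.1(c), we can let $K_n\to\infty$ so slowly that (7) has probability at least $\mathbb P(\xi>a)/2>0$ for all large $n$.

*Step 2: counting clusters.* Let $D=\delta+\max_{b,j}|t_j(b)|$. Call the points of $[T,2T]\cap3D\mathbb Z$ *sites*. Let $Z_n$ count the pairs $(\theta,J)$, with $\theta$ a site, for which $B_J(\theta)\in\mathcal K$, the event (7) holds, and
$$
|x_{J_j}-\theta-t_j(B_J(\theta))|\le\delta,\qquad j=1,\ldots,k.
$$
For such a pair, use the weights of Lemma 3.1 on $J$ and weight one elsewhere. By (4), $W_n(\theta)\le L_0$. Thus $Z_n>0$ implies $R_n\ge K_n$.

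The observations indexed by $J$ are independent of the process $B_J$. Step 1 therefore gives
$$
\mathbb EZ_n\ge cT\{nf(T)\}^k=c\Lambda_k(T).
$$

Let $Y_n\ge Z_n$ count the pairs $(\theta,J)$ with $|x_i-\theta|\le D$ for all $i\in J$. Then $\mathbb EY_n\le C\Lambda_k(T)$. Two pairs with disjoint tuples give independent events. Two pairs that share an index can both be counted only if they have the same site. Hence
$$
\mathbb EY_n^2\le(\mathbb EY_n)^2+C\sum_{r=k}^{2k-1}T\{nf(T)\}^r\le(\mathbb EY_n)^2+CT\{nf(T)\}^k. \tag{8}
$$
Put $\pi_n=\min\{1,\Lambda_k(T(n))\}$. The Cauchy–Schwarz and Markov inequalities yield
$$
c\pi_n\le\frac{(\mathbb EZ_n)^2}{\mathbb EY_n^2}\le\mathbb P(Z_n>0)\le\mathbb P(Y_n>0)\le C\pi_n. \tag{9}
$$
The function $\Lambda_k$ is regularly varying and $T(n+1)/T(n)\to1$. So $\Lambda_k\not\to0$ implies $\pi_n\not\to0$, which proves (a).

*Step 3: infinitely many failures.* Let $E_j=\{Z_{2^j}>0\}$. Under the hypothesis of (b), $\sum\mathbb P(E_j)=\infty$ by (5) and (9). The variables $Y_{2^j}$ depend on disjoint blocks of observations. So (9) gives $\mathbb P(E_i\cap E_j)\le C\,\mathbb P(E_i)\mathbb P(E_j)$ for large $i\ne j$. By the inequality of Kochen and Stone (1964),
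$$
\mathbb P(E_j\text{ infinitely often})\ge\limsup_{N\to\infty}\frac{\{\sum_{j\le N}\mathbb P(E_j)\}^2}{\sum_{i,j\le N}\mathbb P(E_i\cap E_j)}>0 .
$$
The event $\{\limsup R_n=\infty\}$ is invariant under finite permutations of the observations. By the Hewitt–Savage law it has probability one.

*The case $m=1$.* Here $k=1$. Take $T=T(an)$ for a large constant $a$. The estimate behind (6) shows that $|B_J(\theta)|<\min_{[1,2]}s$ with probability tending to one, uniformly over $\theta\in[T,2T]$. Take $D=2$, and let $Z_n$ count the pairs that satisfy this inequality and $x_{J_1}-\theta\in[1,2]$.

For such a pair $S_n(\theta)>0$, while $S_n$ is negative beyond the largest observation. So $S_n$ has a root exceeding $T$, and $W_n$ vanishes there. The bounds (8) and (9) and Step 3 now apply with $K_n=T$. ∎

When $s$ decays as fast as the density, the failure is complete. The next result does not require $s$ to be regularly varying, so it covers the Welsch function $te^{-t^2}$.

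**Theorem 3.3.** *Suppose A1 holds. Let $s$ be odd, Lipschitz and positive on $(0,\infty)$, with $s(t)\le t^{-1-\nu+o(1)}$ as $t\to\infty$. For every expansion of $s$, of any size, $\inf_\theta W_n(\theta)\to0$ and $R_n\to\infty$ in probability.*

*Proof.* Fix $\epsilon>0$. As in Lemma 3.1, there are $v_l>0$ and spanning vectors $\psi(u_l)$ with $\sum_{l\le2m}v_l\psi(u_l)=0$. For large $N$, take $\lceil Nv_l\rceil$ copies of $u_l$, each with weight $Nv_l/\lceil Nv_l\rceil$. The weighted sum of $\psi$ is still zero, and the sum of $\phi$ over the weights is $O(1/N)$.

We thus obtain points $t_1,\ldots,t_k$ and a $\delta>0$ with the following property. If $\|B_J(\theta)\|\le\delta$ and $|x_{J_j}-\theta-t_j|\le\delta$ for all $j$, then $W_n(\theta)\le\epsilon$.

Put $\beta=1/\{k(1+\nu)\}$ and $T=n^{(1+\beta)/(1+\nu)}$. Then $nf(T)\to0$ and $T\{nf(T)\}^k\to\infty$. Uniformly for $\theta\in[T,2T]$,
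$$
\mathbb E\|B_J(\theta)\|\le Cn\Big\{\bar s(T/2)+f(T/2)\int\bar s\Big\}\to0 .
$$
Define sites as before, and let $Y_n$ count the pairs with $|x_{J_j}-\theta-t_j|\le\delta$ for all $j$. Its mean is of order $T\{nf(T)\}^k$, so (8) gives $Y_n/\mathbb EY_n\to1$ in probability. By independence, the expected number of these pairs with $\|B_J(\theta)\|>\delta$ is $o(\mathbb EY_n)$. Hence $\mathbb P(\inf W_n\le\epsilon)\to1$.

For $m\ge2$, Lemma 2.1(b) and (c) now give $R_n\to\infty$ in probability. Their proofs did not use regular variation of $s$. For $m=1$, repeat the count with $k=1$, $t_1=1$ and a small $\delta$. With probability tending to one, $S_n>0$ at some site, and so $S_n$ has a root beyond $T$. ∎

For $m\ge2$, the global maximum test therefore gives a $p$-value tending to one at an estimate that diverges.

Theorems 2.4, 3.2 and 3.3 together give the main result.

**Theorem 3.4.** *Suppose A1 and A2 hold, and let $m\ge1$.*

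*(a) A nondegenerate expansion of size $m$ with a strongly consistent MELE exists if and only if (1) holds.*

*(b) A nondegenerate expansion of size $m$ with a weakly consistent MELE exists if and only if (2) holds.*

*In each case the canonical expansion works whenever any nondegenerate one does. Without nondegeneracy, the conditions remain necessary with $2m$ in place of $m$.*

The two criteria differ. If $f(t)/s(t)\asymp(t\log t)^{-1/m}$, the MELE based on (3) converges in probability, yet the sets $\hat\Theta_n$ are almost surely unbounded as $n\to\infty$.

**Remark (conditions C1–C5).** Under A1 and A2, every expansion satisfies the conditions of Liang and Chen (2023) as stated. Their C1 asks for a unique population root, which Lemma 2.1(a) provides. Their C2–C4 ask for finite third moments, a positive definite second moment matrix, Lipschitz continuity and a closed parameter space. All of these are immediate.

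Their C5 asks for a continuous vector $b(\theta)$ such that $h(x;\theta)=b(\theta)^\top\psi(x-\theta)$ satisfies
$$
\mathbb E\Big\{\limsup_{|\theta|\to\infty}h^2(X;\theta)\Big\}<\infty,\qquad\liminf_{|\theta|\to\infty}|\mathbb Eh(X;\theta)|>0,
$$
$$
\mathbb E\Big\{\lim_{r\to\infty}\sup_{|\theta|,|\theta'|\ge r}|h(X;\theta)-h(X;\theta')|\Big\}=0 .
$$
Take $b(\theta)=(1/s(\theta),0,\ldots,0)^\top$ for $|\theta|\ge1$, and interpolate linearly in between. Then $h(x;\theta)\to-1$ for every $x$, which gives the first and third requirements. Lemma 2.1(a) gives the second. If $b$ must never vanish, use the parameter space $[-1,\infty)$, since all the spurious values constructed above are positive.

Theorems 3.2 and 3.3 thus supply counterexamples to their Theorem 2.5. The proof of their Lemma 2.4(e) uses a square-integrable envelope $\sup_{|\theta|\ge r}|h(x;\theta)|$, whereas C5 controls only the limit superior. Here the envelope is of order $1/s(|x|)$. It is integrable exactly when (1) holds with $m=1$, and square-integrable exactly when $\int_1^\infty f/s^2<\infty$. Theorem 2.4 gives consistency in cases where both of these conditions fail.

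## 4. Examples

### 4.1 Student models

Let $f$ be the $t_\nu$ density and let $s(t)=t/(\nu+t^2)$, which is proportional to the score. Then $f/s\asymp t^{-\nu}$, and both criteria read $m\nu>1$. A consistent nondegenerate expansion must add $\lfloor1/\nu\rfloor$ functions, and that many suffice. The Cauchy model is the first of a sequence of critical cases $\nu=1,1/2,1/3,\ldots$.

The number can also be large when the variance is finite. The density power divergence method of Basu et al. (1998) multiplies the score by $f^\alpha$. Then $f/s\asymp t^{-\Delta}$ with $\Delta=\nu-\alpha(1+\nu)$. If $\Delta>0$, the smallest consistent nondegenerate expansion has size $\lfloor1/\Delta\rfloor+1$. If $\Delta\le0$, no expansion is consistent. For $t_3$ data the smallest size is 2 at $\alpha=0.5$ and 6 at $\alpha=0.7$, and no size suffices once $\alpha\ge0.75$.

### 4.2 The Cauchy model with the Bartlett identity

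Following Gan and Jiang (1999), Liang and Chen consider the Bartlett function $f''/f$ as an additional estimating function in their mixture example. In the Cauchy model this recipe gives, up to constant factors,
$$
s(t)=\frac t{1+t^2},\qquad\chi(t)=\frac{3t^2-1}{(1+t^2)^2}. \tag{10}
$$
Two functions are enough for this model: by Theorem 2.4, adding $t/(1+t^2)^2$ to $s$ gives strong consistency. The pair (10) nevertheless fails. The function $\chi$ changes sign at points where $s$ is nonzero, so a single outlier can satisfy both equations.

Let $\ell(v)$ be the length of the interval $\{w>0:\phi(w)\le v\}$, and put $\kappa=\sqrt3/(2\pi)$.

**Theorem 4.1.** *For standard Cauchy data and $\psi=(s,\chi)^\top$,*
$$
\Big(\inf_{|\theta|\le1}W_n(\theta),\ \inf_{|\theta|\ge1}W_n(\theta)\Big)\to(Z^2/2,\,V)
$$
*in distribution. Here $Z$ is standard normal, $V$ is independent of $Z$, and $\mathbb P(V>v)=e^{-\kappa\ell(v)}$. Consequently, for every $K\ge1$ and any choice of MELE $\hat\theta_n$,*
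$$
\mathbb P(|\hat\theta_n|>K)\to1-\mathbb E\,e^{-\kappa\ell(Z^2/2)}\approx0.33 .
$$

The proof is in the Appendix. For comparison, Reeds's theorem shows that the score alone has an extraneous root with limiting probability $1-e^{-1/\pi}\approx0.27$. With the pair (10), the global maximum test at level 0.05 accepts some spurious local maximum with limiting probability $\mathbb P(2V\le\chi^2_{1,0.95})\approx0.70$.

## 5. Conclusion and discussions

Under A1 and A2, an integral test determines the size of the smallest successful nondegenerate expansion. The canonical functions (3) attain this size and require no knowledge of $f$ beyond symmetry and its tail order. The Cauchy example shows that the choice of functions matters even when there are enough of them.

The lower bounds depend on the requirement that the added functions decay as fast as $s$. For example, adding $\arctan t$ gives strong consistency with two equations, by monotonicity and the bounds of Lemma 2.1(b). Our count is therefore the price of keeping every equation redescending at the original rate. We have not determined whether degenerate expansions can gain any of the factor of two that Theorem 3.4 allows. We have also not treated multivariate location or regression.

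## Appendix

**Proof of Lemma 2.2.** We first control trimmed sums. Take $\eta$ from Lemma 2.1(d) and fix an integer $M>1/\eta$. For integers $l\ge1$, put
$$
z_l(x)=\bar s(x-l)\,1\{|x|>l/2\}/s(l),
$$
so that $\mathbb Ez_l(X)=\rho(l)$. Let $Q_{n,l}$ be the sum of $z_l(x_1),\ldots,z_l(x_n)$ after deleting the $M-1$ largest terms.

Any sum that omits at most $M-1$ terms is at least $Q_{n,l}$. Summing over one index at a time therefore gives
$$
Q_{n,l}^M\le\sum_{i_1,\ldots,i_M\ \text{distinct}}z_l(x_{i_1})\cdots z_l(x_{i_M})\le n^MU_{n,l},
$$
where $U_{n,l}$ is the U-statistic with this product kernel. It is a nonnegative reverse martingale in $n$ with mean $\rho(l)^M$. By Doob's inequality, for every $\delta>0$,
$$
\mathbb P\Big(\sup_{n\ge M}Q_{n,l}/n>\delta\Big)\le\{\rho(l)/\delta\}^M .
$$
The right side is summable in $l$. Hence, almost surely,
$$
\sup_{n\ge M}Q_{n,l}/n\to0\qquad(l\to\infty). \tag{11}
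$$

By Lemma 2.1(c), almost surely, for every $K$ and all large $n$, we have $W_n>\sqrt n$ on $[\epsilon,K]$. We may thus assume $\theta\ge K$, where $K\ge3$ is as large as we please and may depend on the sample path. We may also assume that at least $3n/4$ observations satisfy $|x_i|\le\theta/2$.

Among the $m-1$ observations nearest to $\theta$, let $I$ index those within distance $\theta/4$ of it. Define
$$
q(t)=\prod_{j\in I}\Big\{1-\frac{1+(x_j-\theta)^2}{1+t^2}\Big\},\qquad q_i=q(x_i-\theta).
$$
Then $s(t)q(t)$ is a linear combination of the functions (3). With $d=\min\{d_n(\theta),\theta/4\}$, we have the following.

- If $i\in I$, then $q_i=0$.
- If $i\notin I$, then $x_i$ is at least as far from $\theta$ as every observation in $I$. Hence $0\le q_i\le1$. Also $|x_i-\theta|\ge d$.
- If $|x_i|\le\theta/2$, then $q_i\ge2^{1-m}$, because $(1+\theta^2/16)/(1+\theta^2/4)\le1/2$ for $\theta\ge3$.

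Let $w_i$ be the optimal weights in (4). They satisfy $\sum w_is(\theta-x_i)q_i=0$, and the terms with $x_i\le\theta$ are nonnegative. Therefore
$$
c\,s(\theta)\sum_{|x_i|\le\theta/2}w_i\le\sum_{i\notin I,\ x_i>\theta}w_i\,\bar s(x_i-\theta). \tag{12}
$$

We use the elementary bounds $\log2-\phi(w)\le w\le2+2\phi(w)$. By the first, the sum on the left of (12) is at least $(3n/4)\log2-L$, which exceeds $n/2$ for large $n$.

For the right side, let $l=\lfloor\theta\rfloor$. When $x_i>\theta$, we have $\bar s(x_i-\theta)\le Cs(\theta)z_l(x_i)$. For the $M-1$ indices deleted from $Q_{n,l}$, we use $\bar s(x_i-\theta)\le\bar s(d)$ instead. The second bound on $w$ then turns (12) into
$$
c\,n\,s(\theta)\le2(L+M-1)\bar s(d)+Cs(\theta)Q_{n,l}.
$$
By (11), the last term is at most half of the left side once $K$ is large. Thus $ns(\theta)\le C_0L\bar s(d)$ with a nonrandom $C_0$.

If $d=\theta/4$, this would give $n\le CL\le C\sqrt n$, which is false for large $n$. So $d=d_n(\theta)<\theta/4$. ∎

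**Proof of Lemma 2.3.** Write $T=T(y)$. In a $y$-cluster,
$$
s(\theta)/s(T)\le\bar s(d)\le\bar s(0).
$$
For large $y$ this forces $\theta$ to be large, and Potter's bounds then give $\theta\ge cT$. For $0<\delta<\gamma$ they also give
$$
s(\theta)/s(T)\ge c(\theta/T)^{-\gamma-\delta},\qquad\bar s(d)\le C(1+d)^{-\gamma+\delta}.
$$
Hence $d\le C(\theta/T)^a$, where $a=(\gamma+\delta)/(\gamma-\delta)$. Choose $\delta$ so small that $(m-1)(a-1)<m\nu$.

All $m$ points lie in $[3\theta/4,5\theta/4]$. So $x_1\ge cT$, and every other point satisfies $x_j\ge3x_1/5$ and $|x_j-x_1|\le C(x_1/T)^a$. The probability of a cluster is therefore at most
$$
C\int_{cT}^\infty f(x)^m(x/T)^{(m-1)a}\,dx\le CTf(T)^m=Cy^{-m}\Lambda_m(T).
$$
Karamata's theorem applies because the integrand has index $-1-m\nu+(m-1)(a-1)<-1$. ∎

**Proof of Theorem 4.1.** The zeros of $\chi$ are $\pm t_0$, where $t_0=1/\sqrt3$. Put $\sigma=s(t_0)=\sqrt3/4$ and
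$$
V_n=\min_{j\le n}\phi\Big(\frac n{\sigma|x_j|}\Big).
$$
Since $n\,\mathbb P\{n/(\sigma|X|)\le u\}\to2\sigma u/\pi=\kappa u$, we have $\mathbb P(V_n>v)\to e^{-\kappa\ell(v)}$. We show that, for each $L\ge1$,
$$
\min\Big\{L,\inf_{|\theta|\ge1}W_n(\theta)\Big\}-\min\{L,V_n\}=o_p(1). \tag{13}
$$

Let $e_1=(1,0)^\top$ and fix $\epsilon,D>0$. As $|x|\to\infty$,
$$
\mathbb E\sup_{|t|\le D}\|\psi(X-x+t)+e_1/x\|=o(1/|x|).
$$
On $\{|X|\le|x|/2\}$ this follows by dominated convergence, and on the complement it follows from Lemma 2.1(d). Since $n\,\mathbb P(|X|\ge\epsilon n)$ is bounded, summing over $j$ and applying Markov's inequality gives
$$
\max_{j:\,|x_j|\ge\epsilon n}\ \sup_{|t|\le D}\ \sum_{i\ne j}\|\psi(x_i-x_j+t)+e_1/x_j\|=o_p(1). \tag{14}
$$

*Upper bound.* Suppose $V_n\le L$, with the minimum attained at $j$. Then $|x_j|/n$ lies in a fixed compact subset of $(0,\infty)$. By symmetry assume $x_j>0$. Let
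$$
B(t)=\sum_{i\ne j}\psi(x_i-x_j+t).
$$
By (14), $B(t)=-(n/x_j)e_1+o_p(1)$ uniformly for $t$ near $t_0$. Since $\chi$ changes sign at $t_0$, the continuous function $\chi(t)B_1(t)-s(t)B_2(t)$ has a zero at some $t=t_0+o_p(1)$.

At $\theta=x_j-t$, give $x_j$ the weight $-B_1(t)/s(t)=n/(\sigma x_j)+o_p(1)$, and give all other observations weight one. Both equations in (4) hold, so $W_n(\theta)\le V_n+o_p(1)$.

*Lower bound.* Suppose the infimum over $|\theta|\ge1$ is at most $L$ and is attained at $\theta$. Dropping the second equation can only lower $W_n$, so Lemma 2.2 applies with $m=1$. Write the nearest observation as $x_j=\theta+t$. The lemma gives $n(1+|t|)\le CL|x_j|$. Since $\max_i|x_i|=O_p(n)$, we have $t=O_p(1)$, and $|x_j|/n$ is bounded away from zero and infinity in probability.

The optimal weights sum to $n$. They lie in a fixed compact subset of $(0,\infty)$ because $\phi(w_i)\le L$. By (14), the constraint becomes
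$$
w_j\psi(t)=(n/x_j)e_1+o_p(1).
$$
Its second coordinate gives $|t|=t_0+o_p(1)$. Its first coordinate then gives $w_j=n/(\sigma|x_j|)+o_p(1)$. Hence $W_n(\theta)\ge\phi(w_j)\ge V_n-o_p(1)$, which proves (13).

*The joint limit.* On the compact set $[-1,1]$, the usual expansion of the overidentification statistic applies (Qin and Lawless, 1994; Newey and Smith, 2004, Theorems 3.1 and 3.2 and their proofs). With $\Sigma=\mathbb E\psi(X)\psi(X)^\top$, it states that
$$
2\inf_{|\theta|\le1}W_n(\theta)=\min_{u\in\mathbb R}\big\|\Sigma^{-1/2}\{n^{-1/2}S_n(0)+u\mu'(0)\}\big\|^2+o_p(1).
$$
By parity, $\Sigma$ is diagonal and $\mu_2'(0)=0$. The minimum thus equals $G_n^2$, where $G_n=\sum\chi(x_i)/\{n\mathbb E\chi^2(X)\}^{1/2}$.

For fixed $v$ and small $\epsilon$, the event $\{V_n\le v\}$ depends only on the observations with $|x_i|>\epsilon n$. There are $O_p(1)$ of these, and they contribute $o_p(1)$ to $G_n$. Conditionally on them, the others are independent draws from a truncated Cauchy law. Under that law the bounded function $\chi$ has mean $O(1/n)$ and variance tending to $\mathbb E\chi^2(X)$.

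The central limit theorem therefore holds conditionally, so $G_n$ is asymptotically standard normal and independent of $V_n$. Together with (13), this gives the joint limit. The last assertion follows from the continuity of the limit law and Lemma 2.1(c). ∎
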